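\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\g}{\mathrm{g}}

\title{\textbf{Generalization Bounds from a Single Tangent Line}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Banerjee and Mont\'ufar that bounds
the generalization error for unbounded losses, both in probability and in
expectation. One application of $1+x\le e^x$ shows that the amount by which
any posterior violates the PAC-Bayesian bound, suitably scaled, is at most
$\delta V-1$. Here $\delta$ is the confidence parameter, and $V\ge0$ depends
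only on the sample and has mean at most one. The sign of $\delta V-1$ gives
the bound in probability, and its mean at $\delta=1$ gives the bound in
expectation. The constants are unchanged. The proof does without the
Donsker--Varadhan formula, Jensen's inequality, the inversion lemma for
Legendre duals, and Zhang's information exponential inequality, which we
recover as a by-product.
\end{abstract}

\tableofcontents

\section{Introduction}
A learning algorithm can overfit only to the extent that its output depends on
the training data. Two families of results make this quantitative:
PAC-Bayesian bounds \cite{mcallester,zhang,catoni}, which hold with high
probability, and mutual information bounds \cite{russo,xu,jiao}, which hold on
average. Banerjee and Mont\'ufar \cite[Theorem~6]{bm} state one theorem that
contains a bound of each kind and allows the loss to be unbounded. Our subject
is how little is needed to prove it.

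Let $\cW$ be a space of hypotheses, $\cZ$ a space of examples, and
$\ell\colon\cW\times\cZ\to\Rb$ a loss. The sample $S=(Z_1,\ldots,Z_n)$ has law
$P_S=\mu^{\otimes n}$. The \emph{true risk}, \emph{empirical risk} and
\emph{generalization error} of $w\in\cW$ are
\[
L_\mu(w):=\E_\mu[\ell(w,Z)],\qquad
L_S(w):=\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad
\g(w,S):=L_\mu(w)-L_S(w).
\]
A \emph{prior} $Q$ is a distribution on $\cW$ fixed in advance. A
\emph{posterior} $P$ is one that may be chosen after seeing $S$, and an
\emph{algorithm} is a Markov kernel $P_{W|S}$ that makes this choice. The aim
is to bound $\E_P[\g(W,S)]$ for all $P$ at once, and $\E_{SW}[\g(W,S)]$ for a
given algorithm, in terms of the KL divergence from $Q$.

The proof in \cite{bm} has three stages. The Donsker--Varadhan formula gives
Zhang's \emph{information exponential inequality} (IEI) \cite{zhang}. Markov's
and Jensen's inequalities then turn the IEI into two bounds on a surrogate of
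the true risk. Finally, the surrogate is replaced by the true risk, and a free
parameter is optimized by means of an inversion lemma for Legendre duals
\cite[Lemma~2.4]{blm}. The shortest earlier treatment of the first two stages
that we know is van Erven's \cite[Lemma~6]{vanerven}. It uses Jensen's
inequality twice, once over $W$ and once over $S$.

\paragraph{Summary of contributions.}
We prove the theorem at full strength (Theorem~\ref{thm:main}) by integrating
a single scalar inequality (Lemma~\ref{lem:tangent}). The integrated
inequality is classical. It is weaker than the Donsker--Varadhan inequality,
and has been described as insufficient for bounds of this type
\cite[\S IV-B]{jiao}. Our observation is that it suffices once the
deterministic terms of the desired bound are moved into the test function.
Its right-hand side is affine in the exponential moment and does not contain
the posterior, so averaging over $S$ and uniformity in $P$ need no further
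inequality. Corollary~\ref{cor:zhang} obtains Zhang's results, on which
\cite{bm} builds, in the same way. Remark~\ref{rem:related} compares the
proofs step by step and credits the ingredients.

\section{Preliminaries}
All functions are measurable, the loss jointly so. We say that $\E[X]$
\emph{exists} if $\E[X^+]<\infty$, where $X^+:=\max\{X,0\}$. Its value may then
be $-\infty$. Such expectations are additive and can be computed as iterated
integrals. For $P\ll Q$ we write
\[
D(P\|Q):=\E_P\Big[\ln\frac{\mathrm dP}{\mathrm dQ}\Big],\qquad
D(P_{W|S}\|Q|P_S):=\int D(P_{W|S=s}\|Q)\,P_S(\mathrm ds),
\]
and $D(P\|Q):=\infty$ if $P\not\ll Q$. A bound whose divergence term is
infinite has right-hand side $+\infty$, so only finite divergences need to be
considered.

For $0<b\le\infty$, the Legendre dual of $\psi\colon[0,b)\to\Rb$ and its
generalized inverse are defined, as in \cite{bm}, by
\begin{equation}\label{eq:dual}
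\psi^*(t):=\sup_{\beta\in[0,b)}\{\beta t-\psi(\beta)\},\qquad
\psi^{*-1}(y):=\inf\{t\ge0:\psi^*(t)>y\}.
\end{equation}
We use nothing about them beyond these definitions. Complete proofs are
collected in Appendix~\ref{sec:proofs}.

\section{One line for both bounds}
\subsection{The tangent inequality}\label{sec:tangent}
The exponential function lies above its tangent at the origin. Integrating
this fact gives the following known inequality (see \cite{nwj,picard}), which
we write with its free constant in the role of a confidence parameter.

\begin{lemma}[Tangent inequality]\label{lem:tangent}
Let $f\colon\cW\to[-\infty,\infty)$ satisfy $V:=\E_Q[e^{f(W)}]<\infty$, and let
$D(P\|Q)<\infty$. Then $\E_P[f(W)]$ exists, and for every $\delta>0$,
\begin{equation}\label{eq:tangent}
\E_P[f(W)]-D(P\|Q)-\ln\frac1\delta\;\le\;\delta V-1 .
\end{equation}
\end{lemma}

The Donsker--Varadhan inequality has $\ln(\delta V)$ on the right, which can be
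far smaller than $\delta V-1$. For our purpose this gain is never used. The
bound in probability depends only on the sign of the right-hand side, and the
two expressions have the same sign. The bound in expectation needs only that
the right-hand side have nonpositive mean when $\delta=1$ and $\E[V]\le1$. For
$\ln V$ this takes a second inequality, whereas for $V-1$ it is the hypothesis
itself.

For $\beta>0$, let
$M_\beta(w):=-\beta^{-1}\ln\E_\mu[e^{-\beta\ell(w,Z)}]\in[-\infty,\infty)$
denote the \emph{annealed expectation} of the loss.

\begin{theorem}[{Banerjee and Mont\'ufar \cite[Theorem~6]{bm}}]\label{thm:main}
Let $L_\mu$ be finite-valued, and let $\psi\colon[0,b)\to\Rb$ satisfy
$\psi(0)=0$ and
\begin{equation}\label{eq:assumption}
L_\mu(w)-M_\beta(w)\le\frac{\psi(\beta)}{\beta}
\qquad\text{for all }w\in\cW,\ \beta\in(0,b).
\end{equation}
Fix a prior $Q$. For each $\beta\in(0,b)$ and $\delta\in(0,1]$ there is an event
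of $P_S$-probability at least $1-\delta$ on which every $P\ll Q$ satisfies
\begin{equation}\label{eq:prob}
\E_P[\g(W,S)]\le
\frac1{n\beta}\Big(D(P\|Q)+\ln\frac1\delta\Big)+\frac{\psi(\beta)}{\beta}.
\end{equation}
In addition, every algorithm $P_{W|S}$ satisfies
\begin{equation}\label{eq:mean}
\E_{SW}[\g(W,S)]\le\psi^{*-1}\Big(\frac{D(P_{W|S}\|Q|P_S)}{n}\Big).
\end{equation}
\end{theorem}

The statement in \cite{bm} is the case where $b=\infty$ and $\psi$ is convex
with $\psi'(0)=0$. Our proof uses none of these conditions. It also shows that
the left-hand sides of \eqref{eq:prob}, on the stated event, and of
\eqref{eq:mean} exist whenever the right-hand sides are finite.

For $Q=P_W$ the divergence in \eqref{eq:mean} is the mutual information
$I(S;W)$. A $\sigma$-sub-Gaussian loss admits $\psi(\beta)=\sigma^2\beta^2/2$,
for which $\psi^*(t)=t^2/(2\sigma^2)$ on $t\ge0$. Then \eqref{eq:mean} is the
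bound $\sqrt{2\sigma^2I(S;W)/n}$ of Xu and Raginsky \cite{xu}. Allowing
$b<\infty$ covers the $(\sigma,c)$-sub-gamma losses of
\cite[Corollaries~8 and~9]{bm}, where $b=1/c$ and
$\psi(\beta)=\sigma^2\beta^2/(2(1-c\beta))$.

\subsection{Recovering Zhang's inequalities}\label{sec:zhang}
Without \eqref{eq:assumption}, the same argument controls the annealed
expectation in place of the true risk.

\begin{corollary}[{Zhang \cite[Lemma~2.1 and Theorem~2.1]{zhang}}]\label{cor:zhang}
Fix a real-valued loss, a prior $Q$, and $\beta>0$. Put
\[
R(S,P):=n\beta\,\E_P[M_\beta(W)-L_S(W)]-D(P\|Q),
\]
with $R(S,P):=-\infty$ if $D(P\|Q)=\infty$. Then:
\begin{enumerate}
\item For $\delta\in(0,1]$, with probability at least $1-\delta$, every $P$
satisfies $R(S,P)\le\ln\frac1\delta$.
\item Every algorithm satisfies
$n\beta\,\E_{SW}[M_\beta(W)-L_S(W)]\le D(P_{W|S}\|Q|P_S)$.
\item Every algorithm satisfies the IEI, $\E_S[e^{R(S,P_{W|S})}]\le1$.
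\end{enumerate}
\end{corollary}

Moving the empirical risk to the right-hand side in items 1 and 2 gives
\cite[Theorem~5]{bm}. Item 3 is \cite[Lemma~4]{bm}.

\begin{remark}[Related work]\label{rem:related}
The proofs in the table all bound an exponential moment by independence and
Tonelli's theorem, and all use Markov's inequality once. They differ in the
remaining steps. In the second row, van Erven's argument is completed as in
\cite{jiao,bm} to reach \eqref{eq:mean}.
\begin{center}
\small
\begin{tabular}{llll}
\hline
 & Passing from $Q$ to $P$ & Averaging over $S$ & Optimizing $\beta$\\
\hline
Banerjee--Mont\'ufar \cite{bm} & Donsker--Varadhan & Jensen & inversion lemma\\
van Erven \cite{vanerven} & Jensen & Jensen & inversion lemma\\
This paper & $1+x\le e^x$ & linearity & definition \eqref{eq:dual}\\
\hline
\end{tabular}
\end{center}
Hellstr\"om and Durisi \cite{hd} also combine an exponential inequality with
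Jensen's inequality. The latter is itself proved by drawing a tangent at the
mean. In these terms, van Erven's proof draws two tangents, at points that
depend on the posterior, while ours draws one, at a point fixed in advance.
The decorrelation lemma of Chu and Raginsky \cite{chu} and the data processing
method of Liu, Fan and G\"und\"uz \cite{liu} are other elementary approaches.
They have broader aims, and recover the Xu--Raginsky bound with worse
constants.

None of our ingredients is new. Lemma~\ref{lem:tangent} is the Fenchel--Young
lower bound on the KL divergence used by Nguyen, Wainwright and Jordan
\cite{nwj}, applied to $f+\ln\delta$. Ruderman et al.\ \cite{ruderman} point out
that this bound is weaker than that of Donsker and Varadhan. Jiao, Han and
Weissman \cite[\S IV-B]{jiao}, whose Theorem~2 is an earlier bound of the form
\eqref{eq:mean}, remark that it cannot yield their theorem. They then recover
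the Donsker--Varadhan formula from it by the optimal shift, which is
$\delta=1/V$ in our notation. Picard-Weibel and Guedj \cite{picard} bring the
inequality with a free shift to PAC-Bayesian analysis, for general
$f$-divergences, and make the same optimization in the KL case. Our proof
omits this optimization and shifts $n\beta\g$ by the constant
$n\psi(\beta)+\ln\frac1\delta$.

Two further steps are borrowed. Applying Markov's inequality to an integral
under the prior is the standard way to cover all posteriors with one event
\cite{germain,seldin}. Our last step is the easy direction of the inversion
lemma \cite[Lemma~2.4]{blm}, and it could be attached to the earlier proofs as
well.
\end{remark}

\section{Discussion}
Both bounds of Theorem~\ref{thm:main} are read off one affine inequality,
\eqref{eq:key} below. The earlier proofs were already short, and the saving
lies mainly in the intermediate results that are no longer needed. The
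argument uses the data distribution only to show that one nonnegative variable
has mean at most one, so it applies wherever that estimate is available. The
Donsker--Varadhan formula and the Gibbs measure keep their role in finding the
posterior that minimizes the bound. As in \cite{bm}, the parameter $\beta$ in
\eqref{eq:prob} has to be fixed before the sample is drawn.

\appendix
\section{Proofs}\label{sec:proofs}
\subsection{Proofs for Section~\ref{sec:tangent}}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
Let $p=\mathrm dP/\mathrm dQ$, which is positive $P$-almost surely. Since
$x\le e^x-1$ on $[-\infty,\infty)$,
\[
f-\ln p-\ln\frac1\delta\;\le\;\frac{\delta e^f}{p}-1
\qquad P\text{-almost surely}.
\]
Here $\ln p$ is $P$-integrable with mean $D(P\|Q)$, and
$\E_P[e^f/p]=\int_{\{p>0\}}e^f\,\mathrm dQ\le V$. So $\E_P[f]$ exists, and
integrating against $P$ gives \eqref{eq:tangent}.
\end{proof}

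\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\beta\in(0,b)$ and put
\[
f_S(w):=n\beta\,\g(w,S)-n\psi(\beta),\qquad V_S:=\E_Q[e^{f_S(W)}].
\]
For fixed $w$, the variable $e^{f_S(w)}$ is the product of the $n$ independent
factors $e^{\beta(L_\mu(w)-\ell(w,Z_i))-\psi(\beta)}$, each of mean at most one
by \eqref{eq:assumption}. Hence $\E_S[V_S]\le1$ by Tonelli's theorem. On the
almost sure event $\{V_S<\infty\}$, Lemma~\ref{lem:tangent} gives, for all $P$
of finite divergence,
\begin{equation}\label{eq:key}
\boxed{\;n\beta\,\E_P[\g(W,S)]-n\psi(\beta)-D(P\|Q)-\ln\frac1\delta
\;\le\;\delta V_S-1.\;}
\end{equation}

\emph{In probability.} The right-hand side does not contain $P$, and by
Markov's inequality it is positive with probability at most $\delta$. This
proves \eqref{eq:prob}.

\emph{In expectation.} Let $y:=D(P_{W|S}\|Q|P_S)/n\in[0,\infty)$, and take
$P=P_{W|S}$ and $\delta=1$. The mean $m:=\E_{SW}[\g(W,S)]$ exists: since
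$e^{f_S^+}\le1+e^{f_S}$, Lemma~\ref{lem:tangent} bounds $\E_P[f_S^+]$ by the
integrable variable $D(P\|Q)+V_S$. Averaging \eqref{eq:key} over $S$ now gives
\[
\beta m-\psi(\beta)\le y .
\]
This holds for every $\beta\in(0,b)$, and trivially for $\beta=0$. Thus
$\psi^*(t)\le y$ for all $t\le m$. Every $t$ with $\psi^*(t)>y$ therefore
exceeds $m$, so $m\le\psi^{*-1}(y)$, which is \eqref{eq:mean}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:zhang}}

\begin{proof}[Proof of Corollary~\ref{cor:zhang}]
Put $f_S(w):=n\beta(M_\beta(w)-L_S(w))$ and $V_S:=\E_Q[e^{f_S(W)}]$. If
$M_\beta(w)$ is finite, then $\E_S[e^{f_S(w)}]=1$ by independence. Otherwise
$e^{f_S(w)}=0$. So $\E_S[V_S]\le1$, and on $\{V_S<\infty\}$
Lemma~\ref{lem:tangent} gives
\[
R(S,P)-\ln\frac1\delta\le\delta V_S-1
\qquad\text{for all $P$ and all $\delta>0$.}
\]
Markov's inequality gives item 1. Averaging at $\delta=1$ gives item 2, where
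the joint expectation exists for the same reason as above. If $R(S,P)$ is
finite, the choice $\delta=e^{-R(S,P)}$ makes the left-hand side zero, so
$e^{R(S,P)}\le V_S$. This also holds if $R(S,P)=-\infty$, and averaging it
gives item 3.
\end{proof}

\end{document}
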